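\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Grow}{\textnormal{\textsc{Grow}}}
\newcommand{\Fill}{\textnormal{\textsc{Fill}}}
\newcommand{\Sweep}{\textnormal{\textsc{Sweep}}}
\newcommand{\miss}{\operatorname{miss}}

\begin{document}

\title{Freshness on Average:\\ $O(\log\log n)$-Approximations for Average Rooted Latency and Average Broadcast Time in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The root of an $n$-vertex graph produces new information in every round, and the vertices spread it by telephone calls, which form a matching in each round. Chen, An, Niaparast, Ravi and Rudenko introduced the problem of keeping the average latency of this information low at all times, along with its one-message version, the average broadcast time problem. They gave polynomial-time approximations with ratios $O(\log^3 n/\log\log n)$ and $O(\log^2 n/\log\log n)$ respectively.

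We give deterministic $O(\log\log n)$-approximations for both problems that run in quasi-polynomial time $n^{O(\log n)}$. The result for average latency holds in all undirected graphs. The result for average broadcast time also holds in all directed graphs.

Our main tool is a recursive greedy algorithm for degree-bounded trees in which $H$ nested levels of recursion share only $O(\log H)$ copies of each degree budget. Average broadcast time follows by doubling. Average latency needs more, since the two optima can differ by a logarithmic factor. We prove a stronger lower bound, which records how each vertex divides its calls among time scales, and we match it by learning prices for those calls.
\end{abstract}

\section{Introduction}

How quickly can a message be spread through a network if each vertex takes part in at most one call per round? Approximation algorithms for this question have been studied for over thirty years~\cite{Ravi,BGNS,EK05,EK06}. In many systems, however, the source never stops producing messages, and what matters is how old each vertex's latest copy is. Kossinets, Kleinberg and Watts~\cite{KKW} measured this age in social networks using vector clocks. Chen et al.~\cite{Chen} turned it into a scheduling problem.

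The maximum age is equivalent to broadcast time up to a factor of two~\cite{Chen}. The average age behaves differently, because a good schedule refreshes different parts of the network at very different frequencies. Chen et al.\ approximated it within a constant on trees and within $O(\log^3 n/\log\log n)$ in general graphs, and they asked for better ratios. We show that, in quasi-polynomial time, general undirected graphs are within a factor $O(\log\log n)$ of trees in this respect.

\subsection{The Rooted Vector Clock Model}

Let $G=(V,E)$ be a connected undirected graph with a root $r$ and $n\ge4$ vertices. All logarithms are to base two. A \textbf{schedule} is a sequence of matchings $M_1,M_2,\dots$, and the edges of $M_t$ are the calls of round $t$. The \textbf{view} $\phi_v^t$ is the time stamp of the newest information held by $v$ at time $t$. We have $\phi_v^0=0$ and $\phi_r^t=t$. For $v\ne r$,
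\[
\phi_v^t=\max\{\phi_v^{t-1},\phi_u^{t-1}\}\ \text{ if } uv\in M_t,
\qquad \phi_v^t=\phi_v^{t-1}\ \text{ if $v$ is unmatched in $M_t$.}
\]
The \textbf{latency} of $v$ at time $t$ is $l_v^t=t-\phi_v^t$.

\begin{problem}[Average Rooted Vector Clock, AvgRVC~\cite{Chen}]
Minimize $\sup_{t\ge0}\frac1n\sum_{v} l_v^t$ over all infinite schedules. We write $opt_{VC}$ for the optimum.
\end{problem}

\subsection{Broadcast Time Problems}

Now suppose that the root holds a single message. The \textbf{delay} $d_v$ is the round in which $v$ first receives it, with $d_r=0$. In the \textbf{call tree} of a schedule, the parent of an informed vertex is the vertex that first informed it, and siblings are ordered by delay. These notions also make sense in a directed graph, where the message must follow the arcs. There we assume that every vertex is reachable from $r$.

\begin{problem}[Average Broadcast Time, ABT~\cite{Chen}]
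Minimize $\frac1n\sum_v d_v$ over all finite schedules that inform every vertex.
\end{problem}

The classical minimum broadcast time problem minimizes $\max_v d_v$ instead.

\subsection{Our Contributions}

All our algorithms are deterministic and combinatorial. They take quasi-polynomial time, and we make no claim about polynomial-time ratios.

\begin{enumerate}
\item \textbf{AvgRVC in general graphs}: Our main result is the following.

\begin{theorem}\label{th:vc}
AvgRVC in undirected graphs has an $O(\log\log n)$-approximation algorithm with running time $n^{O(\log n)}$. The schedule it returns is periodic and satisfies the stronger bound $\frac1n\sum_v\sup_t l_v^t=O(\log\log n)\cdot opt_{VC}$.
\end{theorem}

Chen et al.\ bound $opt_{VC}$ from below by the optimum of ABT, and they show that this bound can be too small by a factor $\Omega(\log n)$, even on trees. So no algorithm for ABT can give Theorem~\ref{th:vc} by that route. Section~\ref{sec:relate} provides a stronger lower bound, and Section~\ref{sec:vc} provides an algorithm that competes with it.

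\item \textbf{ABT in directed and undirected graphs}: The same ratio holds for a single message.

\begin{theorem}\label{th:abt}
ABT in directed or undirected graphs has an $O(\log\log n)$-approximation algorithm with running time $n^{O(\log n)}$.
\end{theorem}

\item \textbf{Broadcasting with a deadline}: Both results rest on a method for informing most of what can be informed by a deadline.

\begin{theorem}\label{th:partial}
Given a directed or undirected graph with a root, nonnegative vertex weights and an integer $B\ge1$, we can find with $n^{O(\log n)}$ arithmetic operations a schedule of $O(B\log\log n)$ rounds that informs at least $4/5$ of the largest weight that can be informed in $B$ rounds.
\end{theorem}

We compress time into $H=O(\log n)$ phases and grow a tree by recursive greedy search. The tree may run into the optimal one and block it. The natural repair lets every level of the recursion branch again from all the nodes it has reached, but this multiplies degrees by $H$. We show that the levels can share $O(\log H)$ degree budgets on a first-come, first-served basis (Section~\ref{sec:abt}).
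\end{enumerate}

\subsection{Related Work}

\paragraph{Average objectives.} To our knowledge, the ratios of Chen et al.~\cite{Chen}, namely $O(\log^3n/\log\log n)$ for AvgRVC and $O(\log^2n/\log\log n)$ for ABT, are the best published for general graphs, even allowing quasi-polynomial time. We borrow their use of time-indexed graphs and of periods that are powers of two.

\paragraph{Minimum broadcast time.} After work of Ravi~\cite{Ravi} and Bar-Noy et al.~\cite{BGNS}, Elkin and Kortsarz obtained ratios $O(\log n/\log\log n)$ for undirected broadcast~\cite{EK06} and $O(\log n)$ for directed broadcast~\cite{EK05}. For directed multicast to $k$ terminals, Kamali and Seyed-Javadi~\cite{KS} recently gave a deterministic $O(\log^4k)$-approximation in quasi-polynomial time. They also obtain a randomized quasi-polynomial $O(\log^2n)$-approximation by applying the degree-bounded Steiner tree algorithm of Guo et al.~\cite{Guo} to a time-indexed graph. We pass between trees and schedules in the same way. Cutting each optimal path at the last vertex already reached is an idea from earlier multicast algorithms~\cite{EKdir,HKR}.

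\paragraph{Recursive algorithms for trees.} Recursive greedy search and height reduction by centroids are standard tools for directed Steiner problems~\cite{Charikar,CP,GN}, where the loss is typically proportional to the recursion depth. For max-min degree arborescences, which have lower bounds on degrees, Bamas and Rohwedder~\cite{BR} obtained a $\mathrm{poly}(\log\log n)$ ratio in quasi-polynomial time. A recent preprint~\cite{MMDA} improves this to a constant, using an LP-guided recursion that avoids blocked vertices. Our problem has upper bounds on degrees and a coverage objective, and we do not use these results.

\paragraph{Doubling and prices.} The step from Theorem~\ref{th:partial} to Theorem~\ref{th:abt} is the doubling argument of Blum et al.~\cite{Blum}. Section~\ref{sec:vc} uses exponentially growing prices, as in online routing~\cite{AAP}, and reweighting in the style of Clarkson~\cite{Clarkson}.

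\section{Relating Vector Clocks and Staged Broadcasts}\label{sec:relate}

In this section $G$ is undirected. Put $J=\lceil\log n\rceil$ and $\Lambda=n\cdot opt_{VC}$. Every vertex other than $r$ has latency at least one at all times $t\ge1$, so $n\le2\Lambda$.

We first describe the finite object that our algorithm will construct. Its $j$th part is meant to be repeated roughly every $2^j$ rounds.

\begin{definition}
A \textbf{plan} consists of sets $\{r\}=S_{-1}\subseteq S_0\subseteq\dots\subseteq S_{J+1}=V$ and, for each $V_j=S_j\setminus S_{j-1}$, the following data:
\begin{itemize}
\item a set of \textbf{seeds} in $V_j$, each assigned to a neighbor in $S_{j-1}$ that \textbf{feeds} it;
\item a finite schedule $\sigma_j$ in $G[V_j]$ that informs all of $V_j$ if the seeds start out informed.
\end{itemize}
The \textbf{load} of a vertex is the sum of $2^{-j}$ over all $j$ and all seeds in $V_j$ that it feeds. The plan has \textbf{overhead} $\rho\ge1$ if every load is at most $\rho$ and every $\sigma_j$ has at most $\rho2^j$ rounds. Its \textbf{cost} is
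\begin{equation}\label{eq:cost}
\Phi=1+\sum_{j=0}^{J+1}2^j|V_j|=n+\sum_{j=0}^J2^j|V\setminus S_j|.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:plan}
From a plan of overhead $\rho$ and cost $\Phi$ we can construct, in time polynomial in $n$ and $\rho$, a periodic schedule with $\sum_v\sup_tl_v^t=O(\rho\Phi)$.
\end{lemma}

\begin{proof}
Round $\rho$ up to a power of two, and pad $\sigma_j$ to exactly $p_j=\rho2^j$ rounds. Divide time into slots of three rounds. Give each seed in $V_j$ a residue class of slots modulo $p_j$, so that seeds fed by the same vertex get disjoint classes. This can be done greedily in nondecreasing order of $j$. Indeed, the classes already used by that vertex are unions of classes modulo $p_j$, and their total density is less than one by the load bound.

Each seed is called by its feeder in the slots of its class. The calls of one slot form vertex-disjoint paths, so they fit into the first two rounds of the slot. In the third round, every $\sigma_j$ advances by one round, cyclically. This is a matching because the sets $V_j$ are disjoint.

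Any $9p_j$ consecutive rounds contain two consecutive aligned blocks of $p_j$ slots. Every seed in $V_j$ is called in the first block, and $\sigma_j$ runs in full in the second. Hence the largest latency ever seen in $V_j$ exceeds the largest ever seen in $S_{j-1}$ by at most $9p_j$. (For $t<9p_j$, use $l_v^t\le t$.) By induction, latencies in $V_j$ are always at most $18\rho2^j$.
\end{proof}

In the other direction, we turn an infinite schedule into a random broadcast that reaches vertices at the right time scales and puts constant expected load on each vertex. Sampling one window of each length $2^j$ does not suffice. A single call may be useful at every scale, and would then be counted $\log n$ times. However, once a call has served its purpose at one scale, some vertex beyond it is informed. Later scales can start from that vertex and play calls in reverse.

\begin{lemma}\label{lem:compare}
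There is a random finite schedule with stages $0,\dots,J$, where stage $j$ has $2^{j+2}$ rounds, with the following property. Let $U_j$ be the set of vertices informed from $r$ by the end of stage $j$. Let $m_j(v)$ be the number of children of $v$ in the call tree that lie in $U_j$. Then
\begin{align}
\sum_{j=0}^J2^j\,\E|V\setminus U_j|&\le19\Lambda,\label{eq:tail}\\
\sum_{j=0}^J2^{-j}\,\E\, m_j(v)&\le18\qquad\text{for every } v\in V.\label{eq:load}
\end{align}
\end{lemma}

\begin{proof}
Fix an optimal schedule for AvgRVC and an integer $P\ge\Lambda$. Let $\bar l_v$ be the average of $l_v^t$ over $P<t\le2P$, so that $\sum_v\bar l_v\le\Lambda$. In this range all views are at least one, since all latencies are at most $\Lambda$.

\emph{Events.} An \emph{event} of $v$ is a pair $(v,\tau)$ with $\tau\ge1$ such that $\phi_v^t=\tau$ for some $t\le2P$. Its \emph{time} is the first such $t$, and its \emph{age} is its time minus $\tau$. If $v\ne r$, the event is caused by a call with a vertex $u$ that already had view $\tau$. Make $(u,\tau)$ its parent, and label the edge between them with the round of that call. This defines a forest $\mathcal E$ whose roots are the events of $r$. Times and ages strictly increase away from the roots. A call creates at most one edge, so at most $2P$ edges are incident to the events of any one vertex.

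\emph{The stages.} Let $U_{-1}=\{r\}$, and suppose that $U_{j-1}$ is known. We use the following terms at stage $j$.
\begin{itemize}
\item An event is \emph{marked} if its vertex is in $U_{j-1}$ and its age is at most $2^j$. Roots are always marked, and a marked event stays marked in later stages.
\item A \emph{cell} is a component of $\mathcal E$ after the marked events are deleted. Among the marked events adjacent to a cell, choose one that became marked at the latest stage, breaking ties by a fixed rule. The edge joining it to the cell is the \emph{gate} of the cell.
\item A vertex $v\notin U_{j-1}$ is \emph{due} if $2^j\ge8\bar l_v$. A cell is \emph{active} if it contains an event of a due vertex with age at most $2^j$.
\end{itemize}
Draw $t_j$ uniformly from $\{P+1,\dots,2P\}$, independently of earlier stages. Consider each due vertex $v$ with $l_v^{t_j}\le2^j$, and let $\tau=\phi_v^{t_j}$. The event $(v,\tau)$ has age at most $2^j$ and lies in an active cell. Select the path in $\mathcal E$ that leads to it from the marked end of the gate of that cell.

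This path first climbs and then descends, where either part may be empty. Both its ends have age at most $2^j$, so all its events do. This has two consequences. First, its labels lie in $(\tau,\tau+2^j]$, and hence in the window $(t_j-2^j,t_j+2^j]$. Second, all its events but the first belong to vertices outside $U_{j-1}$, since they are unmarked.

Stage $j$ plays the rounds of this window backwards and then forwards, keeping only the calls on selected paths. It has $2^{j+2}$ rounds and informs every vertex on those paths. By Markov's inequality, each due vertex is informed with probability at least $7/8$, conditioned on the earlier stages.

\emph{Proof of \eqref{eq:tail}.} For $v\ne r$, let $i$ be least with $2^i\ge8\bar l_v$. Since $\bar l_v\ge1$, we have $2^i<16\bar l_v$. Therefore
\[
\sum_j2^j\Pr[v\notin U_j]\le2^i+\sum_{h\ge0}2^{i+h}8^{-(h+1)}=\tfrac76\,2^i\le19\,\bar l_v.
\]
Now sum over $v$.

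\emph{Proof of \eqref{eq:load}.} Suppose that an edge $e$ is the gate of an active cell $C$ at stage $j$. With conditional probability at least $7/8$, some event of $C$ is marked from stage $j+1$ on. In that case $e$ is never a gate again. To see this, consider a later stage. If both ends of $e$ are marked, it is not a gate. Otherwise one end lies in a cell $C'\subsetneq C$. Since $C$ is connected, $C'$ is adjacent to a marked event of $C$, and this event became marked later than the marked end of $e$. So in expectation, each edge is the gate of an active cell in at most $8/7$ stages.

Let $\delta_j(v)$ be the number of children that $v$ acquires in stage $j$. The stage in which $v$ itself is informed contributes at most $4$ to $\sum_j2^{-j}\delta_j(v)$. When $v\in U_{j-1}$, every call of $v$ in stage $j$ comes from the gate of an active cell whose label lies in the window. Given the earlier stages, a fixed label lies in the window with probability at most $2^{j+1}/P$. Hence
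\[
\sum_j2^{-j}\,\E\,\delta_j(v)\le4+\frac2P\cdot2P\cdot\frac87\le9.
\]
Since $m_j(v)=\sum_{i\le j}\delta_i(v)$, the left side of \eqref{eq:load} is at most twice this.
\end{proof}

The schedule of Lemma~\ref{lem:compare} is used only in the analysis. The algorithm never constructs it.

\section{Average Broadcast Time}\label{sec:abt}

This section proves Theorems~\ref{th:partial} and~\ref{th:abt}. We first translate broadcasting into a problem about trees in a layered graph that branch in only $O(\log n)$ layers. We then solve that problem greedily. An undirected edge is treated as two opposite arcs.

\subsection{Compressing Time into Phases}

Given a directed graph $G$ on at most $n$ vertices with weights $w\ge0$, and a deadline $B\ge1$, set
\[
m=\min\{B,\lceil\log n\rceil\},\qquad b=\lceil B/m\rceil,\qquad H=6m.
\]
Note that $Hb\le12B$. The graph $D(G,B)$ has a \emph{node} $(v,i)$ in \emph{layer} $i$ for each vertex $v$ and each $0\le i\le Hb$. It has an arc from $(v,i)$ to $(u,i+1)$ whenever $u=v$ or $vu$ is an arc of $G$. Layer $sb$ is called \emph{checkpoint} $s$. For $0\le s<H$, the layers $sb,\dots,(s+1)b-1$ form \emph{phase} $s$. The node $(v,Hb)$ is the \emph{sink} of $v$ and has weight $w(v)$.

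\begin{definition}
The \textbf{capacity} $c(x)$ of a node is $b+1$ if $x$ lies in a checkpoint and $1$ otherwise. A forest of node-disjoint out-trees in $D(G,B)$ is \textbf{$A$-feasible} if each node $x$ has at most $A\,c(x)$ children. It is \textbf{feasible} if it is $1$-feasible. The weight $w(F)$ of a forest $F$ is the total weight of the sinks it contains.
\end{definition}

\begin{lemma}\label{lem:expand}
Let $A\ge1$ be an integer, and let $F$ be an $A$-feasible forest with roots in layer $0$. If the vertices of these roots start out informed, then all vertices with a copy in $F$ can be informed in $72AB$ rounds, using only calls among those vertices. The schedule can be found in polynomial time.
\end{lemma}

\begin{proof}
Process the layers in order. Let $c_i$ be the capacity in layer $i$. The arcs of $F$ from layer $i$ that join copies of distinct vertices define a multigraph on $V$ of maximum degree at most $Ac_i+1$. Greedy edge coloring splits it into at most $2Ac_i+1\le3Ac_i$ matchings, which we play in turn. The capacities $c_i$ sum to $2b$ over each phase, so we use at most $6AHb\le72AB$ rounds.
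\end{proof}

\begin{lemma}\label{lem:compress}
Let $T$ be the call tree of a schedule of at most $B$ rounds started at a vertex $y$. Then $D(G,B)$ has a feasible tree rooted at $(y,0)$ that uses only copies of vertices of $T$ and contains all their sinks.
\end{lemma}

\begin{proof}
We maintain a set $I$ of reached vertices, initially $\{y\}$. Once a vertex joins $I$, the tree follows its copies through all later layers. We proceed in steps of two phases each.

At the start of the first phase, every $v\in I$ branches to its $b$ earliest children outside $I$, or to all of them if there are fewer. Each such child $u$ is the top vertex of a component $K$ of $T-I$, where $I$ is taken at the start of the step. We say that $K$ is \emph{served}, and $u$ joins $I$.

At the start of the second phase, $u$ branches into a walk down $K$. The walk repeatedly moves to a child whose subtree within $K$ has more than $|K|/2$ vertices. It stops when there is no such child or after $b$ moves. Its last vertex $z$, which may equal $u$, joins $I$. The walks lie in different components, and all branching takes place at checkpoints. So the tree is feasible.

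Fix a vertex $t$ of $T$. We show that it joins $I$ within $3m=H/2$ steps.

Consider a step in which the component of $t$ is not served. Let $u$ be its top vertex and $p$ the parent of $u$. Then $p$ branches to $b$ children whose delays lie strictly between $d_p$ and $d_u$. Since $pu$ is an arc on the path from $y$ to $t$, the children that arise in all such steps have distinct delays. Thus there are at most $B/b\le m$ such steps.

Now consider a step in which the component $K$ of $t$ is served but $t$ does not join $I$. If $t$ is not below $z$, or if the walk stopped for lack of a suitable child, the new component of $t$ has at most $|K|/2$ vertices. This happens at most $m-1$ times, because initially $|K|<|T|\le\min\{n,2^B\}\le2^m$. Otherwise the walk traversed $b$ arcs of the path to $t$, and the new component lies below them. This happens at most $B/b\le m$ times. One more step accounts for $t$ joining $I$.
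\end{proof}

\subsection{Sharing Degree Budgets in a Greedy Recursion}

Let $R=\lceil\log(H+1)\rceil$, so that $2^R>H$. The algorithm maintains a forest $F$. A \emph{link} is a path from a node of some phase $s$ to a node of checkpoint $s+1$. It is \emph{free} if none of its nodes after the first is in $F$. The forest grows by free links that start at its nodes. Each link added receives a \emph{color} in $\{0,\dots,R\}$, and every node has a separate budget for each color.

\begin{quote}
$\Fill(x,\gamma)$. While fewer than $16c(x)$ links of color $\gamma$ start at $x$, and some free link starts at $x$, do the following. For each node $z$ at which a free link from $x$ ends, make a \emph{trial}: add one such link with color $\gamma$ and run $\Grow(z,\gamma-1)$. All these trials start from the same forest. Keep one that increases $w(F)$ the most, and discard the others. The increase is the \emph{gain} of the link.

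\medskip
$\Grow(y,k)$, where $y$ lies in checkpoint $a$. Go through the layers $ab,\dots,Hb-1$ in order. For each node $x$ of the current layer in the subtree of $y$, run $\Fill(x,\gamma)$ with
\[
\gamma=\max\{k,\lfloor\log(s+1-a)\rfloor\},\qquad\text{where $s$ is the phase of $x$.}
\]

\medskip
$\Sweep$. Go through the layers $0,\dots,Hb-1$ in order, and run $\Fill(x,R)$ for each node $x$ of $F$ in the current layer.
\end{quote}

We will only call $\Grow$ with $-1\le k\le R-1$. Such a call, and all calls nested in it, use only colors in $\{0,\dots,R-1\}$. Since $\Fill(x,\gamma)$ adds nodes only in layers after that of $x$, the loops miss no node. A call to $\Fill(x,\gamma)$ may find that deeper levels of the recursion have already spent its budget, and then it does nothing.

A node $x$ has at most $16(R+1)c(x)$ children on links that start at $x$, and at most one more on the link that added $x$. So $F$ is always $A$-feasible for
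\[
A=17(R+1)=O(\log\log n).
\]
If $D(G,B)$ has $N$ nodes, then each call to $\Grow$ or $\Sweep$ keeps at most $N$ links and makes at most $N^2$ trials. The recursion has depth at most $H+1$, so the running time is $N^{O(H)}$.

In the analysis we ignore discarded trials, so that $F$ only grows over time. Let $g_\gamma(x)$ be the total gain of the links of color $\gamma$ that start at $x$. For a feasible forest $T$ and a node $x$ in both $T$ and $F$, let $\miss(x)$ be the weight of the sinks $t$ of $T$ outside $F$ for which $x$ is the last node of $F$ on the path to $t$ in $T$.

\begin{lemma}\label{lem:grow}
The following statements hold.
\begin{enumerate}
\item[(a)] Let $y$ be a childless node of $F$ in checkpoint $a$, let $-1\le k\le R-1$, and let $T$ be a feasible tree rooted at $y$ that meets $F$ only in $y$. After $\Grow(y,k)$, the subtree of $y$ in $F$ has weight at least $2^{k-R-1}w(T)$.
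\item[(b)] Let $T$ be a feasible forest, let $x$ be a node of $T$ in phase $s$, and let $0\le\gamma\le R$. At any time after a call to $\Fill(x,\gamma)$ has ended, $\miss(x)\le2^{R-\gamma-2}g_\gamma(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use downward induction. Part (a) is trivial for $a=H$.

\emph{Part (a) for checkpoint $s+1$ implies part (b) for phase $s$.} Assume $\miss(x)>0$. The paths in $T$ from $x$ to the sinks counted in $\miss(x)$ begin with links. There are at most $c(x)$ different such links, because nodes between checkpoints have capacity one. So one of them, ending at some node $z$, leads to counted sinks of total weight at least $\miss(x)/c(x)$. Let $Q$ be the union of the paths in $T$ from $z$ to these sinks. This link is free and $Q$ is disjoint from $F$, both now and at all earlier times.

It follows that $\Fill(x,\gamma)$ ended with $16c(x)$ links of color $\gamma$ starting at $x$. Whichever level of the recursion chose such a link, it also made a trial for $z$. The link used in that trial meets $Q$ only in $z$, as its other nodes lie in earlier layers. By (a), the trial increased the weight by at least $2^{\gamma-R-2}w(Q)$, and the chosen link did at least as well. Hence
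\[
g_\gamma(x)\ge16c(x)\cdot2^{\gamma-R-2}\cdot\frac{\miss(x)}{c(x)}=2^{\gamma-R+2}\miss(x).
\]

\emph{Part (b) for all phases $s\ge a$ implies part (a) for checkpoint $a<H$.} Let $W$ be the weight of the subtree of $y$ after the call. Let $X_\gamma$ be the set of nodes at which this call itself invokes $\Fill$ with color $\gamma$. The set $X_\gamma$ is empty for $\gamma<k$. We claim that
\begin{equation}\label{eq:twice}
\sum_{x\in X_\gamma}g_\gamma(x)\le2W\qquad\text{for every }\gamma\ge k.
\end{equation}

Fix a sink added during the call. The links added during the call whose gains include this sink form a nested sequence $e_1,e_2,\dots$. Here $e_1$ is chosen by a $\Fill$ invoked directly by our call, and $e_{i+1}$ by a $\Fill$ invoked directly by the $\Grow$ that follows $e_i$. Let $e_i$ have color $\gamma_i$ and end in checkpoint $a_i$, and put $a_0=a$. Then $a_0<a_1<a_2<\cdots$, and
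\[
\gamma_1=\max\{k,\lfloor\log(a_1-a_0)\rfloor\},\qquad
\gamma_i=\max\{\gamma_{i-1}-1,\lfloor\log(a_i-a_{i-1})\rfloor\}\quad(i\ge2).
\]
Suppose that some $e_i$ has color $\gamma$ and starts in $X_\gamma$, and let $e_p$ be the last one. By the definition of $X_\gamma$, we have $a_p-a_0<2^{\gamma+1}$. Induction on $i$ now gives $\gamma_i\le\gamma$ for all $i\le p$. So for $2\le i\le p$, the equality $\gamma_i=\gamma$ requires $a_i-a_{i-1}\ge2^\gamma$, and there is room for only one such index. Allowing also for $e_1$, the sink is counted at most twice. This proves \eqref{eq:twice}.

After the call, every node common to $T$ and $F$ lies in the subtree of $y$, and is either a sink or a member of some $X_\gamma$. By (b) and \eqref{eq:twice},
\[
w(T)\le W+\sum_{\gamma\ge k}2^{R-\gamma-2}\cdot2W\le(1+2^{R-k})W\le2^{R-k+1}W.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:sweep}
Suppose that $F$ has no link of color $R$, and run $\Sweep$. Afterwards, for every feasible forest $T$, the sinks of $T$ outside $F$ whose paths in $T$ meet $F$ have total weight at most $w(F)/4$.
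\end{corollary}

\begin{proof}
By Lemma~\ref{lem:grow}(b), this weight is $\sum_x\miss(x)\le\frac14\sum_xg_R(x)$. Nested calls never use color $R$, so the gains of the links of color $R$ count disjoint sets of sinks. Their sum is at most $w(F)$.
\end{proof}

\subsection{From Deadlines to Average Delay}

\begin{proof}[Proof of Theorem~\ref{th:partial}]
We may assume $B\le n$, since rounds that inform nobody can be deleted. Start with the single node $(r,0)$ in $D(G,B)$ and run $\Sweep$. Let $T$ be the feasible tree that Lemma~\ref{lem:compress} gives for the best $B$-round schedule. All its paths meet $F$ at $(r,0)$. By Corollary~\ref{cor:sweep}, $w(T)\le w(F)+w(F)/4$. Lemma~\ref{lem:expand} turns $F$ into a schedule of $O(B\log\log n)$ rounds. The running time follows from $N=O(n^2)$ and $H=O(\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:abt}]
For $j=0,1,\dots$, apply Theorem~\ref{th:partial} with $B=2^j$, giving weight one to the vertices that are still uninformed and weight zero to the rest. Concatenate the schedules, and stop when everyone is informed.

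Let $u_j$ be the number of vertices uninformed after iteration $j$, with $u_{-1}=n-1$. Fix an optimal schedule, let $\Delta$ be its total delay, and let $o_j$ count its delays that exceed $2^j$. Its first $2^j$ rounds inform at least $u_{j-1}-o_j$ vertices of weight one, so
\[
u_j\le u_{j-1}/5+o_j.
\]
Since $o_j=0$ once $2^j\ge n$, there are $O(\log n)$ iterations. Put $Z=\sum_{j\ge0}2^ju_{j-1}$. Using $n-1\le\Delta$ and $\sum_j2^jo_j\le2\Delta$, we get
\[
Z=n-1+2\sum_{j\ge0}2^ju_j\le\Delta+\tfrac25Z+4\Delta.
\]
Thus $Z=O(\Delta)$. A vertex informed in iteration $j$ has delay $O(2^j\log\log n)$, so our total delay is $O(Z\log\log n)$.
\end{proof}

\section{AvgRVC on General Graphs}\label{sec:vc}

We return to an undirected graph $G$. By Lemma~\ref{lem:plan}, it suffices to find a plan of overhead $O(\log\log n)$ and cost $O(\Lambda)$.

\subsection{Overview of Techniques}

\paragraph{Building the stages in order.} We construct $V_j$ by running the greedy algorithm in $G-S_{j-1}$ with a deadline of order $2^j$. Different stages then compete only for the vertices that feed their seeds. Such a vertex must divide its load among the stages without knowing how valuable later stages will be.

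\paragraph{Pricing the seeds.} Each vertex keeps an account of what its seeds have gained, and it accepts a new seed only if the gain is large relative to the account. The account then grows exponentially with the load. We stop it after it has grown by a polylogarithmic factor, which keeps the load at $O(\log\log n)$.

\paragraph{Learning the initial accounts.} A vertex whose account starts too low may stop before its most valuable stage. We then double its initial account and rebuild the plan. A small allowance of unpriced seeds ensures that the total value that stopped vertices can obstruct is only $O(\Lambda\log^2n)$. Each vertex is doubled $O(\log n)$ times, so the average loss over $O(\log^3n)$ passes is $O(\Lambda)$.

\subsection{Constructing a Plan}

Set
\[
M=(J+1)^3,\qquad C=576,\qquad q_j=\lceil2^j/(J+1)\rceil.
\]
A \emph{pass} takes initial values $f(v)\ge1$ and sets the \emph{account} $\pi(v)=f(v)$ for every vertex. Accounts carry over from stage to stage within the pass. A vertex is \emph{exhausted} when $\pi(v)\ge(M+1)f(v)$. For a set $X$ we write $f(X)=\sum_{v\in X}f(v)$, and likewise for other functions.

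Stage $j=0,\dots,J$ works in $D(G-S_{j-1},2^{j+3})$ with unit weights, starting from the empty forest $F$. The parameter $R$ is the one belonging to this layered graph. A vertex $u\notin S_{j-1}$ is \emph{available} if $(u,0)\notin F$. To \emph{plant} $u$ is to add $(u,0)$ to $F$ as a root and run $\Grow((u,0),R-1)$. The gain of the planting is the increase in $w(F)$.

The vertices $v\in S_{j-1}$ take one turn each. In its turn, $v$ repeatedly finds by trials an available neighbor $u$ whose planting has the largest gain $g$, and applies these rules.
\begin{enumerate}
\item The first $32q_j$ plantings of the turn are accepted without conditions.
\item A further planting is accepted if $v$ is not exhausted and $g\ge\pi(v)/(C4^j)$. In that case $\pi(v)$ increases by $2^jg$.
\item The turn ends at the first rejection, or when $v$ has no available neighbor.
\end{enumerate}
Each accepted $u$ is a seed fed by $v$. After all turns we run $\Sweep$, and we call the resulting forest $F_j$. The set $V_j$ consists of all vertices with a copy in $F_j$, and $\sigma_j$ comes from Lemma~\ref{lem:expand}.

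Finally, let $V_{J+1}=V\setminus S_J$. Each component of $G[V_{J+1}]$ gets one seed, fed by a neighbor in $S_J$. The component is informed along a spanning tree in at most $n$ rounds.

\begin{lemma}\label{lem:overhead}
Every pass produces a plan of overhead $O(\log\log n)$.
\end{lemma}

\begin{proof}
The bound on the length of $\sigma_j$ follows from Lemma~\ref{lem:expand}. Fix a vertex $v$. Rule 1 contributes at most $32\sum_{j=0}^Jq_j2^{-j}\le96$ to its load, and stage $J+1$ contributes at most one.

A planting accepted by Rule 2 in stage $j$ multiplies $\pi(v)$ by at least $1+2^{-j}/C\ge2^{2^{-j}/C}$. Just before the last such planting, $\pi(v)<(M+1)f(v)$. So Rule 2 contributes at most $C\log(M+1)+1=O(\log\log n)$.
\end{proof}

If the plan has cost $\Phi$, then $w(F_j)\le|V_j|$ shows that the final accounts satisfy
\begin{equation}\label{eq:accounts}
\pi(V)-f(V)\le\sum_{j=0}^J2^jw(F_j)\le\Phi\le n2^{J+1}\le4n^2.
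\end{equation}

\subsection{Bounding the Cost of a Pass}

Let $T^*$ be the call tree of the random schedule of Lemma~\ref{lem:compare}. A child of $v$ in $T^*$ is \emph{$j$-early} if it is among the first $q_j$ children of $v$, and \emph{$j$-late} otherwise. Let $T^*_u$ be the subtree rooted at $u$, and define
\[
\psi(v)=\E\sum_{j=0}^J2^j\sum_{u\text{ a $j$-late child of }v}|T^*_u|.
\]
This will bound the harm done when $v$ is exhausted. It does not depend on the pass.

\begin{lemma}\label{lem:psi}
$\psi(V)\le168(J+1)^2\Lambda$.
\end{lemma}

\begin{proof}
Let $d_y$ be the delay of $y\in U_J$ in the random schedule. A $j$-late child is informed more than $q_j$ rounds after its parent. So the path to $y$ contains at most $d_y/q_j\le(J+1)d_y/2^j$ vertices that are $j$-late. Summing over $j$ and $y$ gives $\psi(V)\le(J+1)^2\,\E\sum_{y\in U_J}d_y$.

If $y$ is informed in stage $i$, then $d_y\le2^{i+3}=8\bigl(1+\sum_{j<i}2^j\bigr)$. By \eqref{eq:tail}, $\E\sum_yd_y\le8(n+19\Lambda)\le168\Lambda$.
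\end{proof}

\begin{lemma}\label{lem:pass}
Suppose that a pass with initial values $f$ produces a plan of cost $\Phi$, and let $X$ be the set of vertices exhausted at its end. Then
\[
\Phi\le42\Lambda+f(V)/4+2\psi(X).
\]
\end{lemma}

\begin{proof}
Fix an outcome of the random schedule and a stage $j\le J$. We bound $|U_j\setminus S_j|$.

Restrict $T^*$ to $U_j$ and delete $S_{j-1}$. Each remaining component has a top vertex $u$ whose parent $v$ lies in $S_{j-1}$. The component is the call tree of a schedule of at most $2^{j+3}$ rounds started at $u$. Lemma~\ref{lem:compress} turns it into a feasible tree rooted at $(u,0)$ in the layered graph of stage $j$. These trees are node-disjoint, so they form a feasible forest $T$.

The sink of every vertex in $U_j\setminus S_j$ is in $T$ but not in $F_j$. By Corollary~\ref{cor:sweep}, at most $w(F_j)/4$ of these sinks have paths in $T$ that meet $F_j$. For each top vertex $u$, let $n_u$ count the sinks of its tree whose paths avoid $F_j$ entirely. Then
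\[
|U_j\setminus S_j|\le w(F_j)/4+\sum_un_u.
\]
Suppose that $n_u>0$. The union of these $n_u$ paths is a feasible tree rooted at $(u,0)$ and disjoint from $F_j$. So $u$ was available throughout the turn of its parent $v$. By Lemma~\ref{lem:grow}(a), every trial planting of $u$ had gain at least $n_u/4$. We split the top vertices with $n_u>0$ into three groups.

\emph{The vertex $u$ is $j$-early.} Then $v$ made all $32q_j$ plantings of Rule 1, each with gain at least $n_u/4$. So $n_u$ is at most their total gain divided by $8q_j$. The vertex $v$ has at most $q_j$ early children, and different plantings gain disjoint sets of sinks. Hence this group contributes at most $w(F_j)/8$.

\emph{The vertex $u$ is $j$-late and $v\notin X$.} Then the turn of $v$ ended because the best gain was too small. Accounts never decrease, so $n_u\le4\pi(v)/(C4^j)$, where $\pi(v)$ is the final account. The vertex $v$ has at most $m_j(v)$ such children.

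\emph{The vertex $u$ is $j$-late and $v\in X$.} Here we use $n_u\le|T^*_u|$.

Now multiply by $2^j$, sum over $j$, and take expectations. The pass is deterministic, so $F_j$, $\pi$ and $X$ do not depend on the outcome. By \eqref{eq:load} and \eqref{eq:accounts},
\[
\sum_{j=0}^J2^j\,\E|U_j\setminus S_j|
\le\frac\Phi4+\frac\Phi8+\frac{72}{C}\,\pi(V)+\psi(X)
\le\frac\Phi2+\frac{f(V)}8+\psi(X).
\]
Finally, $|V\setminus S_j|\le|V\setminus U_j|+|U_j\setminus S_j|$. With \eqref{eq:cost} and \eqref{eq:tail}, this gives
\[
\Phi\le n+19\Lambda+\Phi/2+f(V)/8+\psi(X).
\]
The lemma follows from $n\le2\Lambda$.
\end{proof}

\subsection{Putting it Together: Choosing the Initial Accounts}

\begin{proof}[Proof of Theorem~\ref{th:vc}]
Start with $f(v)=1$ for all $v$, and run $M$ passes. After each pass, double $f(v)$ for every exhausted vertex. Keep the plan of least cost.

Let $\Phi_i$ and $X_i$ be the cost and the exhausted set of pass $i$, and let $\bar\Phi=\frac1M\sum_i\Phi_i$. An exhausted vertex has $\pi(v)-f(v)\ge Mf(v)$. So by \eqref{eq:accounts}, the values used in pass $i$ satisfy $f(X_i)\le\Phi_i/M$. This has two consequences.

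First, the doubling after pass $i$ increases $f(V)$ by at most $\Phi_i/M$. Hence $f(V)\le n+\bar\Phi$ throughout.

Second, $v$ can be exhausted only while $f(v)\le4n^2$. So it belongs to at most $2J+3\le3(J+1)$ of the sets $X_i$. By Lemma~\ref{lem:psi},
\[
\frac1M\sum_i\psi(X_i)\le\frac{3(J+1)\,\psi(V)}{(J+1)^3}\le504\Lambda.
\]

Averaging Lemma~\ref{lem:pass} over the passes now gives
\[
\bar\Phi\le42\Lambda+(n+\bar\Phi)/4+1008\Lambda.
\]
Thus $\bar\Phi=O(\Lambda)$, and the plan we keep has cost $O(\Lambda)$. By Lemmas~\ref{lem:overhead} and~\ref{lem:plan}, it yields a periodic schedule with
\[
\sum_v\sup_tl_v^t=O(\log\log n)\cdot n\cdot opt_{VC}.
\]
The algorithm makes polynomially many top-level calls to $\Grow$ and $\Sweep$. Each runs in a layered graph with $O(n^2)$ nodes and $O(\log n)$ phases, so the total time is $n^{O(\log n)}$.
\end{proof}

\section{Open Problems}

We have approximated both average objectives within $O(\log\log n)$ in quasi-polynomial time. Is a constant factor possible? For ABT, our only nonconstant loss is the number of colors in the greedy recursion. For AvgRVC, the growth of the accounts causes a second loss of the same order.

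Can the same ratios be achieved in polynomial time for undirected graphs? For directed graphs, a polynomial-time version of Theorem~\ref{th:partial} could be repeated to give a polynomial-time polylogarithmic approximation for directed multicast, which is listed as open in~\cite{KS}.

Finally, Lemma~\ref{lem:compare} plays calls in reverse, so our proof for AvgRVC needs undirected edges. What is the right lower bound on average latency when information can cross each edge in only one direction?

\end{document}
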